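# The Exact Frequency of Nonexistence of Equilibrium Stopping Rules under Small Perturbations of a Real Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Wei and Zhou showed that a real option problem with a driftless geometric Brownian motion and a weighted discount function has a pure stationary equilibrium if and only if one inequality holds. That inequality can be written as $\Delta\le 1$, where $\Delta$ is an explicit constant that is positive for every non-exponential weighted discount function. We show that $\Delta$ is a frequency of nonexistence. Replace the constant stopping cost $K$ by $K+\phi(x)$ with $\phi$ continuous, and suppose that the discount rates have a finite moment of some order above $3/2$. As $\sup|\phi|\to0$, the largest possible fraction of values of $K$ in a compact interval for which there is no pure stationary equilibrium converges to $\min\{\Delta,1\}$. Every sufficiently rough perturbation attains this limit, and so do some analytic perturbations that vanish in $C^1$. The exponent $3/2$ cannot be lowered: with heavier tails, an arbitrarily small perturbation can remove these equilibria for all $K$ in the interval, even when $\Delta<1$.

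## 1 Introduction

An agent who does not discount exponentially will generally want to revise a stopping plan made earlier. Following Strotz (1955), an agent who foresees this is described by an equilibrium of a game among her successive selves. Tan, Wei and Zhou (2021), henceforth TWZ, study this game under the weighted discount functions of Ebert, Wei and Zhou (2020). For a real option with a constant stopping cost $K$, they find a dichotomy. If an inequality between the volatility and the distribution of discount rates holds, then smooth pasting (SP) produces an equilibrium for every $K$. Otherwise there is no equilibrium for any $K$. Here and throughout, an equilibrium is a pure, stationary stopping rule satisfying their first-order condition.

The dichotomy suggests that nonexistence requires a substantial amount of time-inconsistency. This paper asks how far nonexistence extends into the regime where SP works, once the stopping cost may differ from a constant by an arbitrarily small continuous function. There are two main results.

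The first gives matching lower and upper bounds. Let $\alpha(r)>1$ solve $\frac12\sigma^2\alpha(\alpha-1)=r$, and let $\langle\cdot\rangle$ denote the average over discount rates. The inequality of TWZ is equivalent to
$$\Delta:=\frac{\langle\alpha^2\rangle}{\langle\alpha\rangle}-\frac1{\langle 1/\alpha\rangle}\le 1 .$$
Suppose that it holds and that the rates have a finite moment of order above $3/2$. We prove that a small rough perturbation destroys all equilibria for asymptotically a fraction $\Delta$ of the values of $K$ in any compact interval. We also prove that no small perturbation destroys asymptotically more. For example, take a volatility of 20% and equal weights on the rates 4% and 12%. Then $\Delta=1/5$. SP solves the unperturbed problem for every $K$, yet in the small-noise limit one value of $K$ in five has no equilibrium.

The second result shows that a moment condition is needed. If the tail of the distribution of rates is not $O(t^{-3/2})$, then an arbitrarily small perturbation destroys all equilibria for every $K$ in the interval, however small $\Delta$ is.

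The closest earlier work is as follows. Bodnariu, Christensen and Lindensjö (2024) restore existence in the unperturbed real option with two discount rates by allowing randomization. Wei and Wei (2024) find an inequality like that of TWZ for irreversible investment. When a stopping reward is maximized under decreasing impatience, Bayraktar, Wang and Zhou (2023) prove under regularity assumptions that equilibria exist, so it matters here that a cost is minimized. Luo and Yu (2026) give sufficient conditions for existence through penalization. Bayraktar, Wang and Zhou (2022) study perturbations of the reward problem and show that the value of the best mild equilibrium can be discontinuous; existence is not at issue there. We know of no earlier result that measures the nonexistence set of a perturbed problem.

Section 2 sets up the model and characterizes equilibria. Section 3 states the results, proves the lower bound and gives examples. Section 4 concludes. Appendix A contains the remaining proofs.

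## 2 The Model

### 2.1 Time preferences

The discount function is $h(t)=\int e^{-rt}\,dF(r)$, where $F$ is a distribution on $(0,\infty)$. Write $\langle f\rangle=\int f\,dF$. Throughout, $F$ is not a point mass and, as in TWZ,
$$\bar r:=\langle r\rangle<\infty,\qquad \langle 1/r\rangle<\infty .$$

The state follows $dX_t=\sigma X_t\,dW_t$ on $(0,\infty)$. Put $\nu=2/\sigma^2$, so that the generator is $\mathcal L=\nu^{-1}x^2\partial_{xx}$ and $\alpha(\alpha-1)=\nu r$. Define
$$A=\langle\alpha\rangle,\qquad B=\Big\langle\frac{\alpha-1}{r}\Big\rangle=\nu\langle1/\alpha\rangle,\qquad \xi=\frac AB .$$
Since $\langle\alpha^2\rangle/\langle\alpha\rangle>\langle\alpha\rangle>1/\langle1/\alpha\rangle$, we have $\Delta>0$. Since $\langle\alpha^2\rangle=A+\nu\bar r$, we also have
$$B(1-\Delta)=\nu\,(1-\bar r/\xi).\tag{1}$$

### 2.2 Stopping rules and equilibria

A *perturbation* is a bounded continuous function $\phi$ on $(0,\infty)$, with supremum norm $\|\phi\|$. For $K>\|\phi\|$, put $g=K+\phi$. The cost to be minimized is
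$$J(x;\tau)=\mathbb E_x\Big[\int_0^\tau h(t)X_t\,dt+h(\tau)g(X_\tau)\Big],$$
where the last term is zero on $\{\tau=\infty\}$.

A set and its closure have almost surely the same entrance time. We therefore identify a stopping rule with a closed set $S\subset(0,\infty)$. The components of its complement are called its *gaps*. Let $\tau_S^\delta=\inf\{t\ge\delta:X_t\in S\}$ and $\tau_S=\tau_S^0$.

**Definition 1 (TWZ).** The rule $S$ is an *equilibrium* if, for every $x>0$,
$$J(x;\tau_S)\le g(x)\qquad\text{and}\qquad\liminf_{\delta\downarrow0}\frac{J(x;\tau_S^\delta)-J(x;\tau_S)}{\delta}\ge0 .$$

We study the Lebesgue measure $|\cdot|$ of the *nonexistence set*
$$N_\phi=\{K>\|\phi\|:\text{ there is no equilibrium for }g=K+\phi\}.$$

### 2.3 Equilibrium characterization

Given $K$ and $S$, define
$$w(x;r)=\mathbb E_x\Big[\int_0^{\tau_S}e^{-rt}X_t\,dt+e^{-r\tau_S}g(X_{\tau_S})\Big],\qquad V=\langle w\rangle,\qquad M=\langle rw\rangle .$$
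Then $V=J(\cdot\,;\tau_S)$ and $0\le w\le x/r+\|g\|$. On each gap, $\mathcal Lw=rw-x$, and hence $\mathcal LV=M-x$.

The next result is a weak form of the Bellman system of TWZ; compare Theorem 3.1 of Bayraktar, Wang and Zhou (2023). We need it for arbitrary closed $S$ and merely continuous $g$, so we prove it in Appendix A.1. Inequalities for second derivatives are understood in the sense of distributions.

**Proposition 1.** *The functions $w(\cdot\,;r)$, $V$ and $M$ are continuous. The rule $S$ is an equilibrium if and only if*
$$V\le g\quad\text{and}\quad\mathcal LV\ge M-x\qquad\text{on }(0,\infty).\tag{2}$$
*Moreover, $N_\phi$ is open.*

Let $Z_\phi$ be the closed set on which $\phi(x)+\nu x\log x$ equals its greatest convex minorant. Since $M\ge0$, (2) shows that $V-K+\nu x\log x$ is a convex minorant of that function. It touches the function on $S$. Hence
$$S\subset Z_\phi\quad\text{for every equilibrium }S.\tag{3}$$

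## 3 The Frequency of Nonexistence

### 3.1 The unperturbed benchmark

Suppose that $S$ has a smallest point $a$, and put $k=g(a)$. On $(0,a]$, the functions $w$ and $V$ equal
$$P(x;r)=\Big(k-\frac ar\Big)\Big(\frac xa\Big)^{\alpha}+\frac xr\qquad\text{and}\qquad P(x)=\langle P(x;r)\rangle ,$$
respectively. Differentiation gives
$$aP'(a)=Ak-Ba,\qquad x^2P''(x)=\nu\big\langle(kr-a)(x/a)^\alpha\big\rangle .\tag{4}$$

For $\phi=0$, the SP condition $P'(a)=0$ selects the threshold $a=\xi K$. Propositions 3 and 4 of TWZ state that this threshold is an equilibrium if $A\ge\bar rB$, and that no equilibrium exists otherwise. By (1), $N_0$ is therefore empty when $\Delta\le1$ and equals $(0,\infty)$ when $\Delta>1$.

### 3.2 Matching lower and upper bounds

Fix a compact interval $I\subset(0,\infty)$ of positive length.

**Theorem 1.** *Assume $\langle r^p\rangle<\infty$ for some $p\in(3/2,2]$. There are $C,\epsilon_0>0$, depending only on $\sigma,F,p,I$, such that the following holds whenever $\|\phi\|\le\epsilon\le\epsilon_0$.*

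*(a) If $\Delta<1$, then*
$$\Delta\,\big|\{K\in I:\xi K\notin Z_\phi\}\big|-C\epsilon^{1/2}\ \le\ |N_\phi\cap I|\ \le\ \Delta\,|I|+C\epsilon^{\,p-3/2}.$$

*(b) If $\Delta=1$, the lower bound holds with $\epsilon^{1/4}$ in place of $\epsilon^{1/2}$.*

*(c) If $\Delta>1$, then $I\subset N_\phi$.*

From now on, $c$, $C$ and the constants implicit in $O(\cdot)$ depend only on $\sigma,F,p,I$. They may change from line to line, and $\epsilon>0$ is always sufficiently small.

We will use an elementary estimate. Suppose that $x\ge4\epsilon$ and $U(x)\ge-\epsilon$, and that $U\le\epsilon$ and $U''\ge-C/x$ on $[x/2,3x/2]$. If $s$ is either one-sided derivative of $U$ at $x$, then $2\epsilon\ge|s|t-Ct^2/(2x)$ for $0<t\le x/2$. Taking $t=\sqrt{\epsilon x}$ gives
$$|U'(x\pm)|\le C\sqrt{\epsilon/x}.\tag{5}$$

The first lemma locates the lowest stopping point. It does not use the $p$-th moment.

**Lemma 1.** *Fix $\eta\in(0,\bar r\min I)$. For small $\epsilon$, every equilibrium $S$ with $K\in I$ has a smallest point $a$, and*
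$$a\ge\bar rK-\eta,\qquad |P'(a)|\le C\sqrt\epsilon,\qquad |a-\xi K|\le C\sqrt\epsilon .$$

**Proof.** If $S$ were empty, then $V=x\langle1/r\rangle$ would be unbounded, contrary to (2).

Let $z\in S$. The hitting time $T_z$ satisfies $\mathbb E_xe^{-rT_z}\ge e^{-\alpha|\log(x/z)|}$. Since $\tau_S\le T_z$,
$$M(x)\ge(K-\epsilon)\big\langle re^{-\alpha|\log(x/z)|}\big\rangle .\tag{6}$$
Suppose $z<\bar rK-\eta$. By (6), there is $t\in(0,1/2)$, independent of $z$, $K$ and small $\epsilon$, such that $M(x)-x\ge\eta/2$ for $|x-z|\le tz$. Then (2) gives
$$4\epsilon\ge V(z+tz)+V(z-tz)-2V(z)\ge\nu\eta t^2/8 ,$$
which is false for small $\epsilon$. So $a$ exists and $a\ge\bar rK-\eta$.

Now apply (5) to $V-K$ at $a$. By (4), $|Ak-Ba|=a|P'(a)|\le C\sqrt{\epsilon a}$. This bounds $a$ from above, and the other two claims follow. ∎

The second lemma is the source of nonexistence. To raise the lowest stopping point by $d$, one must raise $K$ by about $\Delta d/\xi$ or more, however small $d$ is.

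**Lemma 2.** *Let $\Delta\le1$. Put $\rho=\epsilon^{1/2}$ if $\Delta<1$, and $\rho=\epsilon^{1/4}$ if $\Delta=1$. If equilibria for $K_1,K_2\in I$ have smallest points $a_1<a_2$, then*
$$\xi(K_2-K_1)\ge(\Delta-C\rho)(a_2-a_1).$$

**Proof.** Let $V_i$ be the two value functions. Put
$$U_i=V_i-K_i,\qquad s_i=U_i'(a_i-),\qquad d=a_2-a_1,\qquad\delta=d+\sqrt\epsilon,\qquad\mu=\frac{\nu(a_1-\bar rK_1)}{a_1^2}.$$
Lemma 1 and (1) give $|K_2-K_1|\le C\delta$ and $a_1\mu=B(1-\Delta)+O(\sqrt\epsilon)$.

Note that $\langle r\alpha\rangle<\infty$. On $(a_1,a_2)$, formula (4) gives $U_2''=-\mu+O(\delta)$, and therefore $|U_2'|\le C\delta$. On the same interval, (2) and (6) give $U_1''\ge-\mu-C\delta$.

Thus $D=U_1-U_2$ satisfies $D''\ge-C\delta$ there. Since $U_i\le\phi$ with equality at $a_i$, we have $D(a_1)\ge0\ge D(a_2)$. It follows that $D'(a_1+)\le C\delta d$. By (2), $U_1'$ can only jump upwards, so
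$$s_1\le U_1'(a_1+)\le U_2'(a_1)+C\delta d\le s_2+\mu d+C\delta d .$$
Also, $\phi(a_2)-\phi(a_1)\le U_2(a_2)-U_2(a_1)\le C\delta d$. The first identity in (4) now yields
$$\begin{aligned}A(K_2-K_1)&=Bd+a_1(s_2-s_1)+ds_2-A\big(\phi(a_2)-\phi(a_1)\big)\\&\ge(B-a_1\mu-C\delta)\,d\ \ge\ (B\Delta-C\delta)\,d .\end{aligned}$$
This proves the claim when $d\le L\rho$, for any fixed $L$.

When $d>L\rho$, Lemma 1 gives $\xi(K_2-K_1)\ge d-C\sqrt\epsilon$. If $\Delta<1$, this is at least $\Delta d$ once $L$ is large. If $\Delta=1$, it is at least $(1-C\rho)d$. ∎

**Proof of Theorem 1, except for the upper bound.** If $\Delta>1$, then $\xi<\bar r$ by (1). The conclusions of Lemma 1 are then incompatible for small $\eta$ and $\epsilon$. This proves (c).

Let $\Delta\le1$ and $\Delta'=\Delta-C\rho>0$. We may assume that $E=I\setminus N_\phi$ is nonempty. Consider all pairs $(K,a)$ in which $K\in E$ and $a$ is the smallest point of an equilibrium for $K$. Let $Y$ be the closure of the set of these points $a$. By (3) and Lemma 1,
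$$|Y|\le|Z_\phi\cap\xi I|+C\sqrt\epsilon,\qquad\operatorname{diam}Y\ge\xi\operatorname{diam}E-C\sqrt\epsilon .$$

To each bounded component $(y,z)$ of $\mathbb R\setminus Y$, associate the open interval with endpoints $\sup\{K:a\le y\}$ and $\inf\{K:a\ge z\}$, both taken over these pairs. By Lemma 2, its length is at least $\Delta'(z-y)/\xi$. These intervals are disjoint, miss $E$, and lie in the convex hull of $E$. Therefore
$$\begin{aligned}|N_\phi\cap I|&\ge|I|-\operatorname{diam}E+\frac{\Delta'}{\xi}\big(\operatorname{diam}Y-|Y|\big)\\&\ge\Delta'\Big(|I|-\frac{|Z_\phi\cap\xi I|}{\xi}\Big)-C\sqrt\epsilon .\end{aligned}$$
This gives the lower bounds in (a) and (b). ∎

The upper bound requires constructing equilibria for an arbitrary continuous $\phi$, and their stopping sets may have infinitely many gaps. This is done in Appendix A.2.

### 3.3 Perturbations that attain the bound

Call a perturbation $\psi$ *rough* if, for almost every $x$ in a neighborhood of $\xi I$,
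$$\liminf_{t\downarrow0}\frac{\psi(x+t)+\psi(x-t)-2\psi(x)}{t^2}=-\infty .$$
A Brownian path and its indefinite integral are almost surely rough, after multiplication by a smooth cutoff equal to one near $\xi I$. Indeed, at a fixed $x$ the quotient is a centered Gaussian variable whose variance tends to infinity, so Blumenthal's zero-one law and Fubini's theorem apply.

**Corollary 1.** *Assume the moment condition of Theorem 1. Then*
$$\lim_{\epsilon\downarrow0}\ \sup_{\|\phi\|\le\epsilon}\frac{|N_\phi\cap I|}{|I|}=\min\{\Delta,1\}.$$

*(i) For every rough $\psi$, the ratio $|N_{\epsilon\psi}\cap I|/|I|$ tends to $\min\{\Delta,1\}$ as $\epsilon\downarrow0$.*

*(ii) The same limit holds for $\phi_m(x)=\epsilon_m\cos(mx)$ whenever $\epsilon_m\downarrow0$ and $m^2\epsilon_m\to\infty$.*

*(iii) Let $\Delta<1$ and let $\psi\in C^1$ be rough. For small $\epsilon>0$, the set of $K\in I$ for which $K+\epsilon\psi$ admits an equilibrium is compact, nowhere dense and of positive measure.*

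*(iv) Let $\Delta<1$. For small $\epsilon$, if $\phi\in C^2$, $\|\phi\|\le\epsilon$ and $x\phi''\ge-\epsilon$, then an equilibrium exists for every $K\in I$.*

**Proof.** (i) At a point of $Z_\phi$, all symmetric second differences of $\phi+\nu x\log x$ are nonnegative. Hence $Z_{\epsilon\psi}$ is null near $\xi I$, and Theorem 1 applies. Together with the upper bound, this also proves the displayed limit.

(ii) Let $x\in Z_{\phi_m}\cap\xi I$. Apply convexity of the minorant between the two consecutive minimizers of $\phi_m$ that surround $x$. This gives $1+\cos(mx)\le C/(m^2\epsilon_m)$. Hence $|Z_{\phi_m}\cap\xi I|\to0$.

(iii) Compactness follows from Proposition 1, and positive measure follows from (i). Write $\phi=\epsilon\psi$. At the smallest point $a$ of an equilibrium, $V\le g$ and $V'(a-)\le V'(a+)$ force $P'(a)=\phi'(a)$. By (4), $a$ therefore determines $K$. By Lemma 2, $a$ is in turn a Lipschitz function of $K$. So an interval of values of $K$ with equilibria would be mapped continuously and injectively into a null set, which is impossible.

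(iv) See the end of Appendix A.2. ∎

The choice $\epsilon_m=m^{-2}\log m$ in (ii) gives perturbations that vanish in $C^{1,\beta}$ for every $\beta<1$. The argument is local, so they may also be cut off away from $\xi I$. In view of (iv), two derivatives is the threshold for stability of existence under perturbations with a fixed compact support.

### 3.4 Heavy tails

**Theorem 2.** *Assume $\Delta<1$ and $\limsup_{t\to\infty}t^{3/2}(1-F(t))=\infty$. For every $\epsilon>0$, there is a compactly supported perturbation with $\|\phi\|\le\epsilon$ and $I\subset N_\phi$.*

The proof is in Appendix A.3. For an example, take $F$ supported on $[1,\infty)$ with $1-F(t)\sim t^{-3/2}\log t$. All moments of order below $3/2$ are finite, and $\Delta\to0$ as $\sigma\to\infty$. Thus $3/2$ cannot be replaced by a smaller number in Theorem 1. We do not settle the borderline case in which $t^{3/2}(1-F(t))$ is bounded but no moment above $3/2$ is finite.

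## 4 Conclusions

For the real option of TWZ, every non-exponential weighted discount function with a moment of order above $3/2$ loses its pure stationary equilibria, for a positive fraction of stopping costs, under some arbitrarily small perturbation. The worst-case fraction tends to $\min\{\Delta,1\}$. The inequality of TWZ marks the point at which this fraction reaches one. Below that point, a verified SP solution guarantees existence for stopping costs that are close in curvature, but not for those that are only close in value and slope.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

*Continuity.* Let $x_j\to x$, $K_j\to K$ and $S_j\to S$, the last in the Kuratowski sense in $(0,\infty)$. Realize the process started at $x_j$ as $x_jX^1$, where $X^1$ starts at $1$.

On compact time intervals before $\tau_S$, the limiting path stays away from $S$. If $\tau_S<\infty$, the path visits both sides of $X_{\tau_S}$ immediately afterwards. Hence the entrance times converge almost surely. By dominated convergence, $w$, $V$ and $M$ are jointly continuous in $(x,K,S)$.

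*Characterization.* The first condition of Definition 1 is $V\le g$. Assume it, so that $V$ is bounded. The Markov property gives
$$J(x;\tau_S^\delta)=\mathbb E_x\int_0^\delta h(t)X_t\,dt+\big\langle e^{-r\delta}\,\mathbb E_xw(X_\delta;r)\big\rangle .$$
Since $r\,\mathbb E_xw(X_\delta;r)\le x+r\|g\|$, dominated convergence yields
$$J(x;\tau_S^\delta)-V(x)=\mathbb E_xV(X_\delta)-V(x)+\delta\,(x-M(x))+o(\delta).$$

Fix an open interval with compact closure in $(0,\infty)$. Choose a compactly supported $Q\in C^2$ with $\mathcal LQ=M-x$ on that interval, and put $H=V-Q$. There, the second condition of Definition 1 becomes
$$\liminf_{\delta\downarrow0}\delta^{-1}\big(\mathbb E_xH(X_\delta)-H(x)\big)\ge0 .$$
This condition is local, because $X$ leaves a fixed neighborhood of $x$ by time $\delta$ with probability $o(\delta)$.

If $H$ is convex on the interval, comparison with a supporting line verifies the condition. If $H$ is not convex, then a strictly concave quadratic touches it locally from above at some point, and the condition fails there. This proves the equivalence with (2).

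*Openness.* Let $S_j$ be equilibria for $K_j\to K>\|\phi\|$. A subsequence of $(S_j)$ converges in the Kuratowski sense. The corresponding functions $V$ and $M$ converge pointwise and are locally uniformly bounded, so (2) passes to the limit. Hence $K\notin N_\phi$. ∎

### A.2 Proof of the upper bound in Theorem 1

Let $\Delta<1$, so that $\xi>\bar r$. Put $\gamma=2p-3\in(0,1]$ and $\omega=\epsilon^{\gamma/2}\ge\sqrt\epsilon$.

After splitting $I$ into finitely many pieces, we may assume that $I$ lies in the interior of a compact interval $I'$ and that
$$\bar r\max I'<b<\xi\min I'$$
for some $b$. With $c_1=1-\bar r\max I'/b$, we have $x-\bar rK\ge c_1x$ for all $x\ge b$ and $K\in I'$.

The difficulty is that a larger stopping set weakens the incentive to stop. We offset this by lowering $K$ as the set grows, which makes the best-response map increasing. Indexing by an aggregate in a game of substitutes is reminiscent of Novshek (1985). Steps 1–3 construct the stopping set above $b$, and Steps 4–5 select its lowest point.

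**Step 1: Auxiliary time-consistent problems.** For continuous $q$ with $c_1x\le q\le x$, define
$$U[q](x)=\inf_\tau\mathbb E_x\Big[\int_0^\tau e^{-\bar rt}q(X_t)\,dt+e^{-\bar r\tau}\phi(X_\tau)\Big],\qquad Z[q]=\{U[q]=\phi\}.$$
We use the following classical facts (Dayanik and Karatzas 2003, Section 5). The function $U[q]$ is continuous, and
$$\mathcal LU[q]-\bar rU[q]+q\ge0,\quad\text{with equality off }Z[q].\tag{7}$$
They apply after subtracting the $\bar r$-resolvent of $q$, which leaves a continuous reward of at most linear growth. Clearly $-\epsilon\le U[q]\le\phi$. Also, $U[q]$ increases with $q$, and hence so does $Z[q]$.

Put $Z^-=Z[c_1x]$ and $Z^+=Z[x]$. By (5) and (7),
$$|U[q]'(x\pm)|\le C\sqrt{\epsilon/x}\qquad(x\ge b).\tag{8}$$

Suppose that $x\ge b$, $t\le x$, and $(x,x+t)$ misses $Z^-$. Then $U[c_1x]''\le-c/x$ on this interval, while $|U[c_1x]|\le\epsilon$. So $t\le C\sqrt{\epsilon x}$. In particular, $b_0=\min(Z^-\cap[b,\infty))$ exists and $b_0\le b+C\sqrt\epsilon$.

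Let $\mathcal S$ be the complete lattice of closed sets $S$ with $Z^-\subset S\subset Z^+$. Every gap $(y,z)\subset[b_0,\infty)$ of such a set satisfies
$$\ell:=\log(z/y)\le C\sqrt{\epsilon/y}.\tag{9}$$

**Step 2: The size of the time-inconsistency.** For $K\in I'$ and $S\in\mathcal S$, put
$$n=n_{K,S}=\bar rV-M,\qquad v=w(\cdot\,;\bar r),\qquad\kappa(t)=\langle(r-\bar r)^2e^{-rt}\rangle .$$
Fix a gap $(y,z)\subset[b_0,\infty)$. There, $(\mathcal L-r)(w-v)=(r-\bar r)v$, and $w-v$ vanishes at both endpoints. Since $n=-\langle(r-\bar r)(w-v)\rangle$, we obtain
$$n(x)=\mathbb E_x\int_0^{\tau_S}\kappa(t)\,v(X_t)\,dt .\tag{10}$$

Let $\lambda(x)=\min\{\log(x/y),\log(z/x)\}$. We have the two bounds
$$\mathbb E_x\tau_S\le\frac{\nu(x-y)(z-x)}{2y^2}\le C\lambda\ell,\qquad\mathbb E_x\int_0^{\tau_S}e^{-rt}dt\le\frac{1-e^{-\alpha\lambda}}r\le\frac{\alpha\lambda}r .$$
Now $\min\{\ell,\alpha/r\}\le\ell^\gamma(\alpha/r)^{1-\gamma}$. Moreover, $\langle(r-\bar r)^2(\alpha/r)^{1-\gamma}\rangle$ is finite, because the integrand is $O(r^p)$ at infinity and $O(1/r)$ at zero. Hence
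$$\mathbb E_x\int_0^{\tau_S}\kappa(t)\,dt\le C\lambda(x)\ell^\gamma .\tag{11}$$

By (9), $0\le v\le Cz\ell^2+\|g\|\le C$. Also $0\le\partial_Kv\le1$. Therefore, on $[b_0,\infty)$,
$$0\le n\le C\omega\min\{1,\operatorname{dist}(x,S)\},\qquad0\le\partial_Kn\le C\omega .\tag{12}$$

Next let $S\subset\tilde S\in\mathcal S$, with the same $K$. Mark the objects associated with $\tilde S$ by tildes, and let $\lambda^*$ be the maximum of $\lambda$ over $\tilde S\cap[y,z]$.

By (8), the restriction of $g$ to $Z^+\cap[y,z]$ has Lipschitz constant at most $C\sqrt{\epsilon/y}$. The same bound holds for $v$ on $[y,z]$, because $v=g$ at the endpoints and $|v''|\le C/y$. The strong Markov property then gives
$$|v-\tilde v|\le\max_{\tilde S\cap[y,z]}|v-g|\le C\sqrt{\epsilon y}\,\lambda^*\qquad\text{on }[y,z].$$
By (10),
$$n-\tilde n=\mathbb E_x\int_{\tau_{\tilde S}}^{\tau_S}\kappa(t)v(X_t)\,dt+\mathbb E_x\int_0^{\tau_{\tilde S}}\kappa(t)(v-\tilde v)(X_t)\,dt .$$
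Since $\kappa$ decreases, (11) applied at $X_{\tau_{\tilde S}}$ bounds the first term by $C\lambda^*\ell^\gamma$. By (11) and (9), the second term has absolute value at most $C\sqrt{\epsilon y}\,\lambda^*\ell^{1+\gamma}\le C\lambda^*\ell^\gamma$.

Let $\ell_S(x)$ be the logarithmic length of the gap of $S$ containing $x$, and zero if $x\in S$. Define
$$\Phi(S)=\int_{b_0}^\infty\ell_S(x)^\gamma\,\frac{dx}x .$$
This decreases as $S$ grows, and $0\le\Phi\le C\omega$ by (9). On a part of $(y,z)$ of logarithmic length $\lambda^*$, we have $\ell_{\tilde S}\le\ell/2$. So $\Phi(S)-\Phi(\tilde S)\ge(1-2^{-\gamma})\lambda^*\ell^\gamma$. We conclude that, for a constant $C_1$,
$$\sup_{[b_0,\infty)}|n_{K,S}-n_{K,\tilde S}|\le C_1\big(\Phi(S)-\Phi(\tilde S)\big).\tag{13}$$

**Step 3: A monotone fixed point.** For $\theta\in I$ and $S\in\mathcal S$, set
$$K=\theta+\frac{2C_1}{\bar r}\,\Phi(S)\in I',\qquad q_{\theta,S}(x)=x-\bar rK+n_{K,S}(x)\quad(x\ge b_0).$$
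For $x<b_0$, put $q_{\theta,S}(x)=q_{\theta,S}(b_0)\,x/b_0$. By (12), $c_1x\le q_{\theta,S}\le x$.

Suppose $\tilde\theta\le\theta$ and $\tilde S\supset S$, and let $\tilde K\le K$ be the corresponding costs. By (12) and (13),
$$|n_{K,S}-n_{\tilde K,\tilde S}|\le(C\omega+\bar r/2)(K-\tilde K)\le\bar r(K-\tilde K).$$
Hence
$$0\le q_{\tilde\theta,\tilde S}-q_{\theta,S}\le2\bar r(K-\tilde K).\tag{14}$$

Thus $T_\theta(S)=Z[q_{\theta,S}]$ maps $\mathcal S$ into itself, increases with $S$, and decreases with $\theta$. By Tarski's (1955) theorem, an increasing self-map $T$ of a complete lattice has a greatest fixed point, namely $\sup\{S:S\le T(S)\}$. Denote this fixed point of $T_\theta$ by $S_\theta$. The formula shows that $S_\theta$ decreases with $\theta$.

Let $K_\theta$, $n_\theta$ and $q_\theta$ be the associated quantities, and put $U_\theta=U[q_\theta]$. The function $K_\theta-\theta$ is nondecreasing and takes values in $[0,C\omega]$. So the jumps of $\theta\mapsto K_\theta$ have total length at most $C\omega$, and
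$$\big|I\setminus\{K_\theta:\theta\in I\}\big|\le C\omega .\tag{15}$$

On $[b_0,\infty)$, the function $K_\theta+U_\theta$ is the value $V$ of the rule $S_\theta$ at cost $K_\theta$. Indeed, both equal $g$ on $S_\theta$, and both solve $\mathcal Lu-\bar ru+x+n_\theta=0$ on each gap.

We also need the estimate
$$|U_\theta-U_{\tilde\theta}|+|U_\theta'(\cdot\pm)-U_{\tilde\theta}'(\cdot\pm)|\le C\sqrt\epsilon\,|K_\theta-K_{\tilde\theta}|\qquad\text{on }(b_0,\infty).\tag{16}$$
To prove it, take $\tilde\theta\le\theta$. The function $D=U_{\tilde\theta}-U_\theta$ is nonnegative and vanishes on $S_\theta$. On a gap $(y,z)$ of $S_\theta$, (7) and (14) give $D''\ge-C(K_\theta-K_{\tilde\theta})/y^2$. Since $D'(y+)\ge0\ge D'(z-)$, it follows that
$$|D'|\le C(K_\theta-K_{\tilde\theta})(z-y)/y^2\quad\text{on }(y,z).$$
By (9), this is at most $C\sqrt\epsilon\,(K_\theta-K_{\tilde\theta})$, uniformly over the gaps, and $D\le C\epsilon(K_\theta-K_{\tilde\theta})$. Since $D=0$ on $S_\theta$, the Lipschitz bound holds on all of $[b_0,\infty)$. This proves (16).

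**Step 4: Selecting the lowest stopping point.** Define
$$\Psi_\theta^\pm(x)=xU_\theta'(x\pm)+Bx-A\big(K_\theta+U_\theta(x)\big).$$
By (8), $\Psi_\theta^\pm(x)=B(x-\xi K_\theta)+O(\sqrt{\epsilon x})$ on $[b_0,\infty)$. By (7), $\Psi_\theta^+$ is right-continuous with left limit $\Psi_\theta^-$. Hence $a_\theta=\inf\{x\ge b_0:\Psi_\theta^+(x)\ge0\}$ satisfies
$$a_\theta=\xi K_\theta+O(\sqrt\epsilon),\qquad\Psi_\theta^-(a_\theta)\le0\le\Psi_\theta^+(a_\theta).\tag{17}$$

*We claim that if $a_\theta\in S_\theta$, then $S_\theta\cap[a_\theta,\infty)$ is an equilibrium for $K_\theta$.*

Drop the index $\theta$ and put $k=g(a)$. The value of this rule is $P$ on $(0,a]$ and $K+U$ on $[a,\infty)$. By (4) and (17),
$$U'(a-)\le P'(a)\le U'(a+).\tag{18}$$
The differential inequality in (2) holds with equality to the left of $a$. It holds to the right of $a$ by (7), and at $a$ by (18). Since $U\le\phi$, it remains to prove $P\le g$ on $(0,a)$.

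Put $\hat n(x)=\langle(\bar r-r)P(x;r)\rangle$, so that $\hat n(a)=0$ and $\mathcal LP-\bar rP+x+\hat n=0$. The slope $\partial_xP(a;r)=k\alpha/a-\nu/\alpha$ is strictly increasing in $r$. Since $F$ is not a point mass, $\hat n'(a)<0$.

Because $\langle r\alpha\rangle<\infty$, the derivative $\hat n'$ is jointly continuous in $(x,a,k)$ for $x\le a$. Also, $(a,k)$ stays in a fixed compact set. So there is a fixed $\delta_0>0$ with $a-\delta_0>b_0$ such that, using (12),
$$\hat n(x)\ge c(a-x)\ge C\omega(a-x)\ge n(x)\qquad\text{on }[a-\delta_0,a].$$

On this interval, $D=K+U-P$ therefore satisfies $\mathcal LD\ge\bar rD$, with $D(a)=0$ and $D'(a-)\le0$. Let $\chi(x)=x^{\alpha(\bar r)}$. The Wronskian $D'\chi-D\chi'$ is nondecreasing and is nonpositive at $a-$. So $D/\chi$ is nonincreasing, and $D\ge0$. This gives $P\le K+U\le g$ on $[a-\delta_0,a]$.

For the remaining states we use Chebyshev's association inequality, as TWZ do. By (4),
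$$x^2P''(x)\le\nu(k\bar r-a)\big\langle(x/a)^\alpha\big\rangle ,$$
and $k\bar r-a\le-c$. Thus $P$ is concave on $(0,a]$, and $P''\le-c$ on $[a-\delta_0,a]$. Since $|P'(a)|\le C\sqrt\epsilon$ by (8) and (18),
$$P(a-\delta_0)\le K+\epsilon+C\sqrt\epsilon-c\delta_0^2/2<K-\epsilon\le P(a).$$
By concavity, $P\le P(a-\delta_0)<K-\epsilon\le g$ on $(0,a-\delta_0]$. This proves the claim.

**Step 5: Measuring the exceptional parameters.** Let $\Theta=\{\theta\in I:a_\theta\notin S_\theta\}$, and fix $\theta\in\Theta$. The gap of $S_\theta$ containing $a_\theta$ has length $O(\sqrt\epsilon)$. On this gap, $\Psi_\theta:=\Psi_\theta^+=\Psi_\theta^-$ is $C^1$ and vanishes at $a_\theta$. By (7), (8), (12), (17) and (1),
$$\Psi_\theta'=\frac{\nu(\bar rU_\theta-q_\theta)}x+B+(1-A)U_\theta'=B-\nu\Big(1-\frac{\bar r}\xi\Big)+O(\omega)=B\Delta+O(\omega).$$

Suppose that $a_{\tilde\theta}$ lies in the same gap. By (16), and by (17) for $\tilde\theta$,
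$$\big|\Psi_\theta(a_{\tilde\theta})-A(K_{\tilde\theta}-K_\theta)\big|\le C\sqrt\epsilon\,|K_{\tilde\theta}-K_\theta| .$$
Consequently,
$$|K_{\tilde\theta}-K_\theta|\le(\Delta/\xi+C\omega)\,|a_{\tilde\theta}-a_\theta| .\tag{19}$$

In particular, $a_\theta\mapsto K_\theta$ is a well-defined map on $Y=\{a_\theta:\theta\in\Theta\}$. The set $Y$ lies in an interval of length $\xi|I|+C\omega$. Let $Y_j$ consist of the points of $Y$ at which (19) holds against all points of $Y$ within distance $1/j$. Then $Y_j\uparrow Y$.

Cut the enclosing interval into pieces shorter than $1/j$, and apply (19) on each piece. This shows that the image of $Y_j$ has outer measure at most $\Delta|I|+C\omega$. Outer measure is continuous along increasing unions, so the same bound holds for $\{K_\theta:\theta\in\Theta\}$.

By Step 4, every $K\in N_\phi\cap I$ belongs either to this set or to the set in (15). This proves the upper bound. ∎

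**Proof of Corollary 1(iv).** For small $\epsilon$, the hypothesis gives $\mathcal L\phi-\bar r\phi+c_1x\ge0$ on $[b,\infty)$. On a gap of $Z^-$ in $[b_0,\infty)$, the maximum principle would then give $\phi\le U[c_1x]$, a contradiction. Hence $[b_0,\infty)\subset Z^-$. It follows that $\Phi=0$, $K_\theta=\theta$ and $a_\theta\in S_\theta$ for all $\theta\in I$. Step 4 applies. ∎

### A.3 Proof of Theorem 2

Put $y_0=\xi\max I+1$, and divide $[y_0,y_0+1]$ into $m$ cells of equal length. Let
$$K_j=\min I+\frac{(j-2)|I|}{m-1},\qquad j=1,\dots,m .$$
On the $j$-th cell, let $\phi$ solve
$$\mathcal L\phi-\bar r\phi+x-\bar rK_j=0$$
with zero boundary values. Put $\phi=0$ outside the cells. Since $\xi>\bar r$, the source term is positive, and $0\le\phi\le C/m^2$.

Let $m$ be large, and suppose that $S$ is an equilibrium for some $K\in I$. Choose $j$ with $0<K-K_j\le|I|/(m-1)$. By Lemma 1, $\bar rK<\min S<y_0$. We first show that the interior of the $j$-th cell is a gap of $S$.

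Jensen's inequality gives $h(t)\ge e^{-\bar rt}$. With $v=w(\cdot\,;\bar r)$, every $x>\min S$ outside $S$ therefore satisfies
$$V(x)\ge v(x)=K+\mathbb E_x\Big[\int_0^{\tau_S}e^{-\bar rt}(X_t-\bar rK)\,dt+e^{-\bar r\tau_S}\phi(X_{\tau_S})\Big]>K .$$
Since $g=K$ at the endpoints of the cell, both endpoints belong to $S$.

Inside the cell, (2) gives
$$\mathcal L(V-g)\ge M-\bar r\phi-\bar rK_j .\tag{20}$$
The right side is continuous, and at a point of $S$ it equals $\bar r(K-K_j)>0$. If such a point lay inside the cell, $V-g$ would be strictly convex near one of its maxima. So the interior of the cell is a gap.

Equality therefore holds in (20). With $n=\bar rV-M$, the Feynman–Kac formula at the midpoint $x_0$ of the cell gives
$$(V-g)(x_0)=\mathbb E_{x_0}\int_0^{\tau_S}e^{-\bar rt}\big(n(X_t)-\bar r(K-K_j)\big)\,dt .\tag{21}$$

Formula (10) holds on this gap, since its derivation needs only the standing assumptions. In particular $n\ge0$. By Brownian scaling, $\mathbb P_x(\tau_S>m^{-2})\ge c$ on the middle half of the cell. Since $v\ge K$, it follows that on the middle half
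$$n(x)\ge c\int_{(m^2,\infty)}\frac{(r-\bar r)^2}{r}\,dF(r)\ge c\,m^2\big(1-F(m^2)\big).$$

Starting from $x_0$, the expected discounted time spent in the middle half before $\tau_S$ is at least $c/m^2$. On the other hand, $\mathbb E_{x_0}\tau_S\le C/m^2$. So (21) gives
$$(V-g)(x_0)\ge m^{-3}\Big(c\,m^3\big(1-F(m^2)\big)-C\Big),$$
with constants independent of $K$ and $m$.

By the tail assumption and the monotonicity of $F$, the right side is positive for arbitrarily large integers $m$. For these $m$, this contradicts $V\le g$, whatever $K\in I$ is. ∎
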